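# Label Preservation in Langevin Data Augmentation: A Static Energy That Matches the Marginals Matches the Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin data augmentation trains an energy, without labels, so that a Langevin chain started in one domain ends in another. Every intermediate sample then inherits the label of its starting point. This step has so far been justified by inspecting images, and matching two marginal distributions can in general permute the classes. We prove that a static energy cannot do so. Suppose the domains have equal class proportions, and the classes of the target are internally connected and separated by a sufficiently deep low-density gap. Then *every* smooth energy whose Langevin diffusion carries the source to the target preserves the label along the whole path, except with probability polynomially small in the mass of the gap. The bound depends neither on the dimension nor on any norm of the energy. A version for approximate fits depends on such norms only through their logarithm. The gap depth that we require is nearly linear in the log density ratio between the domains, which is optimal up to a squared logarithm. Under the same assumptions, optimal transport and time-dependent energies can both change labels. The proof uses a new curvature-free gradient estimate, which bounds the entropy production of a Langevin diffusion in terms of its two endpoint laws.

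## 1 Introduction

A predictor trained on data from a few hospitals or scanners often degrades at a new site. One remedy is to synthesize training data from domains that lie between the available ones. LangDAug (Tiwary et al., 2025) does this with energy-based models. For each ordered pair of domains, contrastive divergence fits an energy whose Langevin chain moves the first domain to the second. The iterates are stored with their original labels and added to the training set.

The method is sound only if these labels are still correct. Tiwary et al. support this with visual evidence, and their theory treats one Langevin step and in-distribution generalization. Zhao and Chen (2021), whose translation model they use, postulate that the dynamics preserves content and test this experimentally.

There is reason to doubt the postulate, because the training objective sees only the law of the last iterate. Equal flows between two classes cancel in that law. The region between the classes could be crowded halfway through the run and empty at the end. The learned energy also need not resemble the negative log-density of the target (Nijkamp et al., 2020), so we cannot assume that it has a barrier between the classes.

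We show that the postulate nevertheless follows from assumptions on the data alone. Our contributions are:

1. **Label preservation for every fitted energy** (Theorem 4.4). Matching the input marginals forces the joint laws of input and label to match. This gives a risk bound on unseen domains covered by the Langevin samples (Corollary 4.5).
2. **An upper bound on dissipation** (Theorem 4.1). The endpoint laws of a Langevin diffusion control its entropy production, with a universal constant and no assumption on the energy.
3. **Sharpness and separation** (Proposition 5.1). The required gap depth is nearly optimal in the size of the domain shift. The conclusion fails for optimal transport and for time-dependent energies.

## 2 Related Works

### 2.1 Distribution Alignment and Identifiability

Aligning marginals does not by itself align labels (Zhao et al., 2019), and a translation can be composed with any measure-preserving map (Moriakov et al., 2020). Positive results add information or structure. Examples are several matched pairs of conditional distributions (Shrestha and Fu, 2024), one given alignment (Shrestha et al., 2026), and differential independence of content and style (Timilsina et al., 2026). Optimal transport recovers positive definite affine shifts (Courty et al., 2017), and can be regularized to respect clusters (Samberg et al., 2026).

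The closest guarantee is that of Wu et al. (2019), who also use connectedness and separation to exclude cross-label matching. Their bound involves the Lipschitz constant and the margin of the learned map. Cai et al. (2021) use expansion within classes together with an explicit consistency penalty. Our assumptions are in the same spirit, but an exactly fitted energy needs no Lipschitz bound, margin or penalty.

### 2.2 Langevin Dynamics and Entropy Production

Analyses of Langevin dynamics on multimodal data, such as Koehler et al. (2024), assume that the drift approximates the score of the data. Here it need not. Balasubramanian et al. (2022) bound the Fisher information of the time-averaged law without convexity. Our estimate (2) concerns the final time.

Entropy production is known to be at least $W_2^2/T$ (Aurell et al., 2012), whereas we need an upper bound. Several of our tools have precedents:

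- Lemma A.1(a) is a pathwise form of the time-rescaling argument in thermodynamic uncertainty relations (Dechant and Sasa, 2020; Nishiyama and Hasegawa, 2025).
- Parts (b) and (c) of that lemma are fluctuation identities (Seifert, 2005; Pigolotti et al., 2017), and part (d) is the decomposition of Lyons and Zheng (1988).
- Quotient functionals like the one in Lemma A.2 are used for reaction–diffusion systems (Masuda and Takahashi, 1987).

## 3 Problem Setup

### 3.1 Langevin Bridges

The input or latent space $\mathcal X$ is a flat torus of any dimension and side lengths. Compactness serves only to justify the calculus. The source $\mu$ is a smooth positive probability density, and the target $\nu$ is a probability density. For a smooth energy $E$, let

$$dX_t=-\nabla E(X_t)\,dt+\sqrt2\,dB_t,\qquad X_0\sim\mu,\qquad \rho_t=\operatorname{Law}(X_t).\tag{1}$$

The LangDAug chain with $K$ steps of size $\beta$ is the Euler scheme for (1) on $[0,T]$, where $T=K\beta^2/2$.

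The population contrastive divergence update in the direction of a function $f$ is $\int f\,d(\nu-\rho_T)$. Accordingly, we call $E$ an **exact fit** if $\rho_T=\nu$, and an **$\varepsilon$-fit** if $\operatorname{TV}(\rho_T,\nu)\le\varepsilon$.

### 3.2 Assumptions on the Domains

Let $y:\mathcal X\to\{1,\dots,k\}$ be the true label. Fix $r>0$ and $\varepsilon\in(0,1)$. The **gap** $G$ consists of the points at distance less than $r$ from a point with a different label. The **core** of class $c$ is $A_c=\{y=c\}\setminus G$. We assume the following.

**(A1) Shared class proportions.** There are probability densities $\mu_c,\nu_c$ with $\mu=\sum_cp_c\mu_c$, $\nu=\sum_cp_c\nu_c$ and $\mu_c\le e^M\nu_c$. We write $p=\min_cp_c>0$.

**(A2) Connected classes.** For each $c$ and every Lipschitz $f$,
$$\operatorname{Ent}_{\nu_c}(f^2)\le L^2\!\int|\nabla f|^2d\nu_c,\qquad \inf_a\int|f-a|\,d\nu_c\le L\!\int|\nabla f|\,d\nu_c .$$

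**(A3) Low-density gap.** For each $c$, $\nu_c(A_c)\ge1-\varepsilon$.

Assumption (A2) holds when each class is an $(L/2)$-Lipschitz image of a standard Gaussian style variable of any dimension. Reweighting by a density with values in $[1/2,2]$ changes $L$ by at most a factor of four.

We call $M$ the size of the domain shift and $\log(1/\varepsilon)$ the depth of the gap. The two domains may overlap in mass as small as $e^{-M}$. None of the assumptions mentions $E$.

## 4 Theoretical Analysis

**Analysis Overview**: We first bound the mean entropy production of any bridge (Theorem 4.1). We then show that label changes are rare unless the entropy production often reaches the order of the gap depth (Theorem 4.2). Next we strengthen the mean bound to a tail bound (Theorem 4.3). These combine into the main result (Theorem 4.4).

**Notations**: The letters $C$, $C_i$ and $c_0$ denote positive universal constants, and $C$ may change from line to line. Let $m\propto e^{-E}$ be the Gibbs law and $P_t$ the semigroup of (1). Put $u_t=\rho_t/m=P_tu_0$, $W_t=\log u_t$ and $W=W_T$. The entropy production of a path and its mean are
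$$S=W_0(X_0)-W(X_T),\qquad \Sigma=\mathbb ES=\mathrm{KL}(\mu\|m)-\mathrm{KL}(\rho_T\|m).$$
The failure event is
$$F=\{y(X_t)\ne y(X_0)\text{ for some }t\le T\}.$$
Set $\Theta=1$ for an exact fit. Otherwise set $\Theta=(1+T\|\nabla^2E\|_\infty)(1+\operatorname{osc}(E+\log\mu))$, where $\operatorname{osc}$ is the maximum minus the minimum. Finally, let
$$\kappa=1+\frac{L^2}{T},\qquad \Lambda=3+M+\log\frac{\kappa\,\Theta\,(1+T/r^2)}{p}.$$

**Theorem 4.1 (The endpoints control dissipation).** *For every $E$, $\mu$ and $T>0$,*
$$\int|\nabla W|^{4/3}\,d\rho_T\le CT^{-2/3}(1+\Sigma).\tag{2}$$
*Let $D=\sup\{\int f\,d(\mu-\rho_T):\|\nabla f\|_{L^{4/3}(\rho_T)}\le1\}$. Then*
$$1+\Sigma\le4\big(1+\mathrm{KL}(\mu\|\rho_T)\big)+CD^4/T^2.\tag{3}$$
*In particular, under (A1) and (A2), every exact fit has $1+\Sigma\le Ce^{4M}\kappa^2$.*

The target law describes the gap only at time $T$. The next result transfers this information to all earlier times.

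**Theorem 4.2 (Label changes require dissipation).** *Assume (A1) and (A3), and let $E$ be an $\varepsilon$-fit. If $H\ge M+1$ and $\varepsilon\le e^{-11H}$, then*
$$\mathbb P(F)\le2e^M\,\mathbb P(S>H)+C(1+T/r^2)e^{-H/2}.$$

The bound on $\Sigma$ in Theorem 4.1 is exponential in $M$. Using the gap, we show that $S$ is in fact at most nearly linear in $M$ with high probability.

**Theorem 4.3 (Tail of the dissipation).** *Assume (A1)–(A3), and let $E$ be an $\varepsilon$-fit. If $R\ge C_0\Lambda\log^2\Lambda$ and $\varepsilon\le e^{-20R}$, then*
$$\mathbb P(S>C_1k^2\kappa^2R)\le e^{-R}.$$

**Theorem 4.4 (Label preservation).** *Assume (A1)–(A3).*

*(a) Let $E$ be any exact fit or $\varepsilon$-fit. If $\log(1/\varepsilon)\ge Ck^2\kappa^2\Lambda\log^2\Lambda$, then*
$$\mathbb P(F)\le\varepsilon^{\,c_0/(k^2\kappa^2)}.$$

*(b) Uniformly in the number and proportions of the classes, every exact fit satisfies*
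$$\mathbb P(F)\le\frac{Ce^{5M}\kappa^2}{\log(1/\varepsilon)}+C(1+T/r^2)\,\varepsilon^{1/22}.$$

Consequently, the pair $(X_T,y(X_0))$ is within $\mathbb P(F)+\varepsilon$ in total variation of a correctly labelled target sample. For exact fits, no feature of $E$ enters the bounds. Part (b) allows label sets as large as the set of all segmentation masks.

Part (a) transfers to the discrete chain when the step is small. Put $h=\beta^2/2$. By Girsanov's theorem, as in Dalalyan (2017), the relative entropy of the interpolated chain with respect to (1) is at most
$$\tfrac T4\|\nabla^2E\|_\infty^2\big(h^2\|\nabla E\|_\infty^2+2h\dim\mathcal X\big).$$
Suppose this is at most $\varepsilon^2/2$ and the last iterate is within $\varepsilon/2$ of $\nu$. By Pinsker's inequality, (a) then holds for the chain with an additional error $\varepsilon/2$.

We now return to several source domains. To draw an augmented example, choose an ordered pair of domains and a time $t\le T$ from a fixed distribution, run the corresponding bridge, and record $(X_t,y(X_0))$. Let $\bar\rho$ be the law of the recorded input.

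**Corollary 4.5 (Unseen domains).** *Suppose Theorem 4.4 gives $\mathbb P(F)\le\delta$ for every pair, with a common label function $y$. Let the loss $\ell$ take values in $[0,1]$. Let $\mathcal L^{\rm aug}$ be the empirical risk on $n$ independent augmented examples, and $\operatorname{Rad}_n$ the Rademacher complexity of the loss class of $\mathcal H$. With probability at least $1-e^{-s}$, for all $f\in\mathcal H$, all $\Gamma$ and all domains $q\le\Gamma\bar\rho$,*
$$\int\ell(f(x),y(x))\,dq\le\Gamma\Big(\mathcal L^{\rm aug}(f)+2\operatorname{Rad}_n+\sqrt{s/(2n)}+\delta\Big).$$

## 5 Examples

The following families test the theorem from both sides. Each has $k=2$, $p=1/2$ and bounded $\kappa$, satisfies (A1)–(A3), and admits an exact fit.

**Proposition 5.1.** *There are such families, indexed by $\lambda\to\infty$, with the following properties.*

*(a) **The threshold is nearly sharp.** We have $M\to\infty$, $\Lambda=M+O(\log M)$ and $\log(1/\varepsilon)=\Omega(M)$, but some exact fit has $\mathbb P(F)\to1$.*

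*(b) **Optimal transport fails.** Every exact fit has $\mathbb P(F)\le e^{-\Omega(\lambda)}$. Every quadratic optimal transport plan changes the label with probability at least $0.07$.*

*(c) **Time-dependent energies fail.** Every exact fit has $\mathbb P(F)\le e^{-\Omega(\lambda)}$. Some time-dependent energy matches the same marginals and has $y(X_T)\ne y(X_0)$ with probability tending to one.*

*(d) **New domains are reached.** An exact fit has $\mathbb P(F)\to0$, and there are a time $t$ and a set $A$ with $\rho_t(A)\to1$ and $\mu(A)+\nu(A)\le e^{-\Omega(\lambda)}$.*

In (d), storing the time $t$ with fixed positive probability makes Corollary 4.5 apply to $q=\rho_t$ with $\Gamma=O(1)$. The same argument using only the two original domains needs $\Gamma\ge e^{\Omega(\lambda)}$.

## 6 Conclusion

A gradient drift that is constant in time has little freedom once its endpoint laws are fixed. Under a cluster assumption on the data, it has too little freedom to exchange classes. This justifies keeping the labels of Langevin samples, and it distinguishes static energies from optimal transport and from time-dependent drifts.

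**Limitations**: The results concern whichever fit training returns. We do not prove that a fit exists for every pair of domains, or that training finds one. An approximate fit must be accurate to the level of the gap mass, and the transfer to discrete time needs small steps. The constants are not optimized, so the bounds are not numerical certificates for existing models. We do not know whether the factor $k^2\kappa^2$ is necessary. It makes Theorem 4.4(a) weak for very many classes or very little noise.

## A Proof of Theoretical Results

### A.1 Identities for Reversible Diffusions

Let $\mathsf L=\Delta-\nabla E\cdot\nabla$ be the generator, and define
$$N=\int_0^T\nabla W_t(X_t)\cdot dB_t,\qquad Q=\int_0^T|\nabla W_t(X_t)|^2dt.$$
Differentiating $\int u_t\log u_t\,dm$ gives $\Sigma=\mathbb EQ=\mathbb EN^2$.

**Lemma A.1.**

*(a) For Lipschitz $f$, $\ \sqrt2\,T\int\nabla f\cdot\nabla W\,d\rho_T=\mathbb E[Nf(X_T)]$.*

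*(b) For $s\le t$, $\ \mathbb E\,e^{W_t(X_t)-W_s(X_s)}=1$. In particular, $\mathbb E|S|\le\Sigma+1$.*

*(c) For $h>0$, $\ \mathbb P(Q>2S+4h)\le e^{-h}$.*

*(d) For smooth $\varphi$ and $t\le T$,*
$$\varphi(X_t)-\varphi(X_0)=\tfrac12I_t-\tfrac12(\hat I_T-\hat I_{T-t})-\int_0^t(\nabla\varphi\cdot\nabla W_s)(X_s)\,ds.$$
*Here $I$ and $\hat I$ are continuous martingales started at zero, for the forward and reversed filtrations respectively. Each has total quadratic variation $2\int_0^T|\nabla\varphi(X_s)|^2ds$.*

*Proof.* (a) By approximation we may take $f$ smooth. Itô's formula gives
$$f(X_T)=P_Tf(X_0)+\sqrt2\int_0^T\nabla P_{T-t}f(X_t)\cdot dB_t .$$
Hence $\mathbb E[Nf(X_T)]=\sqrt2\int_0^T\!\int\nabla u_t\cdot\nabla P_{T-t}f\,dm\,dt$. By self-adjointness, the inner integral equals $\int\nabla u_T\cdot\nabla f\,dm$ for every $t$.

(b) The stationary path law $\mathbb P_m$ is reversible, and $d\mathbb P/d\mathbb P_m=u_0(X_0)$. Since $\mathbb E_m[u_0(X_0)\mid X_s,X_t]=u_s(X_s)$, the expectation equals $\mathbb E_mu_t(X_t)=1$. The last claim follows from $S_-\le e^{-S-1}$.

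(c) The function $v_t=\sqrt{u_t}$ solves $\partial_tv_t=\mathsf Lv_t+\frac14|\nabla W_t|^2v_t$. The Feynman–Kac formula for the reversed stationary process gives $v_T(X_T)=\mathbb E_m[v_0(X_0)e^{Q/4}\mid X_T]$. Multiplying by $v_T(X_T)$ and averaging yields $\mathbb Ee^{Q/4-S/2}=1$. Now apply Markov's inequality.

(d) The reversed process has drift $-\nabla E+2\nabla W_{T-t}$ (Haussmann and Pardoux, 1986). Itô's formula in the two directions gives
$$\varphi(X_t)-\varphi(X_0)=I_t+\int_0^t\mathsf L\varphi(X_s)\,ds,$$
$$\varphi(X_0)-\varphi(X_t)=\hat I_T-\hat I_{T-t}+\int_0^t(\mathsf L\varphi+2\nabla W_s\cdot\nabla\varphi)(X_s)\,ds.$$
Subtract and divide by two. ∎

### A.2 Proof of Theorem 4.1

The range of $W$ may be much larger than $\Sigma$. We therefore split the source into pieces on which $W_0$ is nearly constant.

Let $\xi$ be independent of $(X_0,B)$, with density $q(x)=1/(\pi\cosh x)$. Note that $\log q$ is $1$-Lipschitz. Put
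$$\alpha=W_0(X_0)+\xi,\qquad u_t^a=P_t\big(u_0\,q(a-W_0)\big),\qquad W_t^a=\log u_t^a .$$
The pair $(\alpha,X_t)$ has density $u_t^a(x)$ with respect to $da\otimes m$, and $\int u_t^a\,da=u_t$. Differentiating this identity in $x$ gives
$$\nabla W(X_T)=\mathbb E[\nabla W_T^\alpha(X_T)\mid X_T].\tag{4}$$

Given $\alpha=a$, the process solves (1) from a smooth positive density proportional to $u_0^am$. So Lemma A.1 applies conditionally. Let $S',N'$ be defined like $S,N$ with $W^\alpha_t$ in place of $W_t$. Then $\mathbb EN'^2=\mathbb ES'$ and $\mathbb E|S'|\le\mathbb ES'+1$.

Given $X_T=x$, the density of $\alpha$ is $u_T^a(x)/u_T(x)$. Its relative entropy with respect to $q(a-W(x))$ is nonnegative. Since $\alpha-W(X_T)=\xi+S$,
$$\mathbb E\log\frac{u_T^\alpha}{u_T}(X_T)\ge\mathbb E\log q(\xi+S)\ge\mathbb E\log q(\xi)-\mathbb E|S|.$$
Also $S'=S+\log q(\xi)-\log(u_T^\alpha/u_T)(X_T)$. Hence $\mathbb ES'\le2\Sigma+1$.

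Let $Z=W_T^\alpha(X_T)-\alpha=\log q(\xi)-\xi-S'$. Then $\mathbb E|Z|\le C(1+\Sigma)$. Let $g(z)=\int_0^z(1+|s|)^{-1/2}ds$, so that $|g(z)|\le2|z|^{1/2}$. Apply Lemma A.1(a) conditionally with $f=g(W_T^a-a)$, and then Cauchy–Schwarz:
$$\sqrt2\,T\,\mathbb E\frac{|\nabla W_T^\alpha(X_T)|^2}{(1+|Z|)^{1/2}}=\mathbb E[N'g(Z)]\le C(1+\Sigma).$$
By Hölder's inequality,
$$\mathbb E|\nabla W_T^\alpha(X_T)|^{4/3}\le\Big(\mathbb E\frac{|\nabla W_T^\alpha(X_T)|^2}{(1+|Z|)^{1/2}}\Big)^{2/3}\big(1+\mathbb E|Z|\big)^{1/3}\le\frac{C(1+\Sigma)}{T^{2/3}}.$$
Jensen's inequality and (4) give (2).

Next, by (2) and Young's inequality,
$$\Sigma-\mathrm{KL}(\mu\|\rho_T)=\int W\,d(\mu-\rho_T)\le\frac{CD}{\sqrt T}(1+\Sigma)^{3/4}\le\frac34(1+\Sigma)+\frac{CD^4}{T^2}.$$
This proves (3).

Under (A1), $|\mu_c/\nu_c-1|\le e^M$. Subtracting a constant from $f$ and using (A2) gives $\int f\,d(\mu_c-\nu_c)\le e^ML\int|\nabla f|\,d\nu_c$. For an exact fit, summing with weights $p_c$ gives $D\le e^ML$. Since $\mathrm{KL}(\mu\|\nu)\le M$, the last assertion follows. ∎

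### A.3 Proof of Theorem 4.2

We first compare the laws at two different times.

**Lemma A.2.** *For $s\in[T,2T]$, $h\in\mathbb R$ and any measurable set $G$,*
$$\mathbb P\big(X_s\in G,\ W_0(X_0)-W_s(X_s)\le h\big)\le2\big(e^h\rho_T(G)\big)^{1/3}.$$

*Proof.* Let $f$ be smooth and positive, and let $\theta=s/T$. Write $a=\nabla\log P_{\theta t}f$ and $b=\nabla\log P_tf$. Integration by parts gives
$$\frac d{dt}\int\frac{(P_{\theta t}f)^3}{P_tf}\,dm=-\int\frac{(P_{\theta t}f)^3}{P_tf}\Big(6\theta|a|^2-3(1+\theta)\,a\cdot b+2|b|^2\Big)dm .$$
The quadratic form is nonnegative, because $9(1+\theta)^2\le48\theta$ on $[1,2]$. Therefore
$$\int\frac{(P_sf)^3}{P_Tf}\,dm\le\int f^2\,dm.\tag{5}$$
This extends to bounded nonzero $f\ge0$ by applying it to $P_\tau f$ and letting $\tau\downarrow0$.

Let $J=\lfloor W_0(X_0)\rfloor$ and $f_j=u_0\mathbf 1_{\{\lfloor W_0\rfloor=j\}}$, omitting indices with $f_j=0$ almost everywhere. Put $v_j=P_sf_j$ and $w_j=P_Tf_j$. The pair $(J,X_s)$ has density $v_j(x)$ with respect to counting measure times $m$. With all functions evaluated at $X_s$, we have
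$$\mathbb E\Big[e^{-J}\frac{v_J^2}{w_J}\Big]\le\sum_je^{-j}\!\int f_j^2\,dm\le e,\qquad \mathbb E\Big[\frac{w_J}{v_J}\mathbf 1_G\Big]=\rho_T(G),$$
$$\mathbb E\Big[\frac{e^J}{v_J}\mathbf 1_{\{J\le W_s+h\}}\Big]\le\int\sum_{j\le W_s+h}e^j\,dm\le2e^h.$$
The first bound uses (5). The product of these three random variables is the indicator of $\{X_s\in G,\ J\le W_s(X_s)+h\}$, which contains the event in the statement. Hölder's inequality with exponents $(3,3,3)$ finishes the proof. ∎

*Consequences of the fit.* For an $\varepsilon$-fit we have $\rho_T(G)\le2\varepsilon$, and
$$\int\psi\,d\mu\le e^M\Big(\int\psi\,d\rho_T+\varepsilon\Big)\qquad(0\le\psi\le1).\tag{6}$$
Take $\psi=P_t\mathbf 1_A$ with $A=\{W_t-W_{T+t}>M+1\}$. This gives $\rho_t(A)\le e^{-1}\rho_t(A)+e^M\varepsilon$, so
$$\rho_t(W_t-W_{T+t}>M+1)\le2e^M\varepsilon\qquad(t\ge0).\tag{7}$$

*Cutoffs.* Choose smooth $\varphi_c:\mathcal X\to[0,1]$ with $|\nabla\varphi_c|\le2/r$, equal to $1$ near $A_c$ and to $0$ near $\{y\ne c\}$. A mollified ramp function of the distance to $\{y\neq c\}$ has these properties. Then $\varphi=\sum_c\varphi_c$ satisfies $|\nabla\varphi|\le(2/r)\mathbf 1_G$. A continuous path that starts outside $G$ and changes label starts where $\varphi=1$ and passes through $\{\varphi=1/2\}$.

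*Shifting time.* Run the diffusion up to time $2T$, and define $d\mathbb P'=(\mu/\rho_T)(X_T)\,d\mathbb P$. Under $\mathbb P'$, the process $X'_t=X_{T+t}$ is a copy of the original bridge. In this proof, primes refer to that copy. Applying (6) to conditional probabilities given $X_T$ shows that every event $\Xi$ satisfies
$$\mathbb P'(\Xi)\le e^M(\mathbb P(\Xi)+\varepsilon).\tag{8}$$
So the event $\mathcal G=\{S\le H,\ S'\le H\}$ has $\mathbb P'(\mathcal G^c)\le2e^M\mathbb P(S>H)+e^M\varepsilon$.

For $t\le T$, telescoping gives
$$\begin{aligned}W_0(X_0)-W_{T+t}(X_{T+t})={}&S+S'+\log\frac{\rho_T}{\mu}(X_0')\\&+\big[W_T(X'_T)-W_t(X'_t)\big]+(W_t-W_{T+t})(X'_t).\end{aligned}$$
Under $\mathbb P'$, the exponentials of the third and fourth terms have mean one, the latter by Lemma A.1(b). Each therefore exceeds $H$ with probability at most $e^{-H}$. The fifth term is controlled by (7). Thus the left side is at most $5H$ on $\mathcal G$, apart from an event of probability $Ce^{-H}$. Lemma A.2 and (8) now give
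$$\mathbb P'(X'_t\in G,\ \mathcal G)\le Ce^{-H}+e^M\big(2(2e^{5H}\varepsilon)^{1/3}+\varepsilon\big)\le Ce^{-H}.$$

*Excluding fast crossings.* Let $U'=\int_0^T|\nabla\varphi(X'_t)|^2dt$. The last bound and Markov's inequality give
$$\mathbb P'(U'>e^{-H/2},\ \mathcal G)\le CTr^{-2}e^{-H/2}.$$
By Lemma A.1(c), $\mathbb P'(Q'>6H,\ \mathcal G)\le e^{-H}$.

Apply Lemma A.1(d) to $\varphi(X'_t)$ on the event $\{U'\le e^{-H/2},\ Q'\le6H\}$. The time integral is at most $\sqrt{U'Q'}$, which is at most $1/4$ once $H$ exceeds a universal constant. For smaller $H$ the theorem is trivial. Stop each martingale when its quadratic variation exceeds $2e^{-H/2}$. By Doob's inequality, both martingales stay below $1/8$ in absolute value on this event, apart from probability $Ce^{-H/2}$.

In that case $\sup_t|\varphi(X'_t)-\varphi(X'_0)|\le7/16$, so the label can change only if $X'_0\in G$. This has probability at most $e^M\varepsilon$. Adding the exceptional probabilities proves the theorem. ∎

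### A.4 Proof of Theorem 4.3

The proof is a bootstrap. Small dissipation makes $W$ nearly constant on each class. Equal class proportions then force the dissipation to be smaller still.

*Preliminaries.* Each of $e^M$, $k$, $1/p$, $\kappa$, $\Theta$, $T/r^2$ and $L^2/r^2$ is at most $e^\Lambda$. We claim that
$$1+\Sigma\le e^{C\Lambda},\qquad T\!\int\psi|\nabla W|^2d\nu\le T\!\int\psi|\nabla W|^2d\rho_T+2\Theta\varepsilon\quad(0\le\psi\le1).\tag{9}$$
For an exact fit, the first bound is Theorem 4.1 and the second is trivial.

Otherwise, the maximum principle gives $\Sigma\le\operatorname{osc}W_0\le\Theta$. With $b=\|\nabla^2E\|_\infty$, the reverse local log-Sobolev inequality (Bakry et al., 2014, Theorem 5.5.2) gives
$$P_T(u_0\log u_0)-u_T\log u_T\ge\frac{1-e^{-2bT}}{2b}\frac{|\nabla u_T|^2}{u_T}\ge\frac{T}{1+2bT}\frac{|\nabla u_T|^2}{u_T}.$$
The left side is at most $u_T\operatorname{osc}W_0$. Hence $T|\nabla W|^2\le2\Theta$, and (9) follows.

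Put $\eta=e^{-4R}$. By taking $C_0$ large, we make $\Lambda\log^2R$ as small a multiple of $R$ as we wish. In particular, every error below of the form $e^{C\Lambda}\varepsilon^{1/4}$ is at most $\eta/4$. For $H\ge R$, define
$$\Phi(H)=\mathbb E\sqrt{(Q-H)_+},\qquad \delta=\Phi(H)/\sqrt H+\eta .$$

**Step 1: the martingale on small events.** Stop the integral defining $N$ when its quadratic variation reaches $H$. The stopped part exceeds $x$ in absolute value with probability at most $2e^{-x^2/(2H)}$. The remainder has quadratic variation $(Q-H)_+$, so its $L^1$ norm is at most $C\Phi(H)$ by the Burkholder–Davis–Gundy inequality. Thus, whenever $\mathbb P(\Xi)\le\sigma\le1$,
$$\mathbb E[|N|\mathbf 1_\Xi]\le C\sigma\sqrt{H\log(e/\sigma)}+C\Phi(H).\tag{10}$$

**Step 2: concentration within a class.** Let $a_c$ be a median of $W$ under $\nu_c$. We show that
$$\nu_c(|W-a_c|>w)\le2\delta/p,\qquad w=C\kappa\sqrt{HR}.\tag{11}$$

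Suppose that $\nu_c(W>a)\le2^{-j}$, where $j\ge1$ and $2^{-j}\ge\delta/p$. Then $j\le6R$. For $s\ge1$, let
$$g(z)=\min\{1,(z-a)_+/s\},\qquad f=\varphi_c\,g(W).$$
The event $\{f(X_T)\ne0\}$ has probability at most $p_c2^{-j}+2\varepsilon\le2p_c2^{-j}$. Also $\Phi(H)\le p_c2^{-j}\sqrt H$. So (10) gives
$$\mathbb E|Nf(X_T)|\le Cp_c2^{-j}\sqrt{H(j+\Lambda)}.$$
Lemma A.1(a) reads
$$T\!\int\varphi_c\,g'(W)|\nabla W|^2d\rho_T=\frac{\mathbb E[Nf(X_T)]}{\sqrt2}-T\!\int g(W)\,\nabla\varphi_c\cdot\nabla W\,d\rho_T .$$
The last integrand vanishes outside $G$. By Hölder's inequality and (2), the last term is at most $C(\sqrt T/r)\,\varepsilon^{1/4}(1+\Sigma)^{3/4}\le\eta$ in absolute value. Now use (9), $p_c\nu_c\le\nu$ and $\eta\le p_c2^{-j}$ to obtain
$$\int\varphi_c\,g'(W)|\nabla W|^2d\nu_c\le\frac CT\,2^{-j}\sqrt{H(j+\Lambda)}.$$

Since $\nu_c(f\neq0)\le2^{-j}$, Jensen's inequality gives $\operatorname{Ent}_{\nu_c}(f^2)\ge j\log2\int f^2d\nu_c$. Moreover, $f=1$ on $A_c\cap\{W>a+s\}$, and $(g')^2=g'/s$. The log-Sobolev inequality in (A2) therefore gives
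$$j\log2\,\big(\nu_c(W>a+s)-\varepsilon\big)\le\frac{C\kappa}{s}\,2^{-j}\sqrt{H(j+\Lambda)}+\frac{8L^2\varepsilon}{r^2}.$$
Take $s=s_j=C'\kappa\sqrt{H(j+\Lambda)}/j$, with $C'$ a large universal constant. Then $s_j\ge1$ and $\nu_c(W>a+s_j)\le2^{-j-1}$.

Start from $a=a_c$ and $j=1$, and repeat until $2^{-j}<\delta/p$. The total increase in $a$ is at most
$$\sum_{j\le6R}s_j\le C\kappa\sqrt H\big(\sqrt R+\sqrt\Lambda\log R\big)\le C\kappa\sqrt{HR}.$$
The same argument with $g(-W)$ handles the lower tail. This proves (11).

**Step 3: conservation of class proportions.** Put $\bar a(x)=a_{y(x)}$. Call a path *good* if all of the following hold:

- $|W-\bar a|\le w$ at both $X_0$ and $X_T$;
- $(W_0-W)(X_0)\le M+1$;
- $S\ge-4R$ and $Q\le2S+16R$.

By (11), (A1), (A3), the fit, (7) and Lemma A.1(b,c), a path is good except with probability $e^{C\Lambda}\delta$. A good path satisfies
$$-4R\le S\le M+1+2w+\bar a(X_0)-\bar a(X_T).\tag{12}$$
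So $\bar a$ increases between its endpoints by at most $w'=M+1+2w+4R$.

Sort the numbers $a_c$. Whenever two consecutive values differ by more than $w'$, choose a threshold $\tau$ strictly between them. No good path has $\bar a(X_0)<\tau<\bar a(X_T)$. On the other hand,
$$\mathbb P\big(\bar a(X_T)<\tau<\bar a(X_0)\big)-\mathbb P\big(\bar a(X_0)<\tau<\bar a(X_T)\big)=\mu(\bar a>\tau)-\rho_T(\bar a>\tau).$$
Both terms on the right are within $2e^M\varepsilon$ of $\sum_{c:\,a_c>\tau}p_c$. Hence a downward crossing of $\tau$ also has probability at most $e^{C\Lambda}\delta$.

There are fewer than $k$ thresholds. A good path that crosses none of them has $\bar a(X_0)-\bar a(X_T)\le(k-1)w'$. By (12) it has $S\le kw'$, and hence $Q\le6kw'$. Since $w'\le C\kappa\sqrt{HR}$, there is $H_*=C_2k^2\kappa^2R\ge R$ such that
$$\mathbb P\big(\max(S,Q)>\sqrt{HH_*}\big)\le e^{C\Lambda}\Big(\frac{\Phi(H)}{\sqrt H}+\eta\Big)\qquad\text{for all }H\ge R.\tag{13}$$

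**Step 4: iteration.** Let $H_0=e^{4R}\ge H_*$ and $H_{i+1}=\sqrt{H_iH_*}$. Put $\Psi_i=\Phi(H_i)+e^{-2R}$. Since $\sqrt{H_i}\,\eta\le e^{-2R}$, (13) gives
$$\sqrt{H_i}\;\mathbb P\big(\max(S,Q)>H_{i+1}\big)\le e^{C\Lambda}\Psi_i .$$
Also $\Phi(H_{i+1})\le\Phi(H_i)+\sqrt{H_i}\,\mathbb P(Q>H_{i+1})$. Hence $\Psi_{i+1}\le e^{C\Lambda}\Psi_i$. Initially $\Phi(H_0)\le\Sigma/\sqrt{H_0}$, so $\Psi_0\le e^{C\Lambda-2R}$ by (9).

The quantity $\log(H_i/H_*)$ halves at each step. After $\lceil\log_2(4R)\rceil$ steps we have $H_i\le eH_*$, and so
$$\mathbb P(S>eH_*)\le e^{C\Lambda\log R-2R}\le e^{-R}.\qquad∎$$

### A.5 Proofs of Theorem 4.4 and Corollary 4.5

Put $H=\frac1{11}\log(1/\varepsilon)$.

(a) We may assume $C_1\ge2$. Let $R=H/(C_1k^2\kappa^2)$. Then $\varepsilon\le e^{-20R}$, and the hypothesis gives $R\ge C_0\Lambda\log^2\Lambda$. Theorems 4.2 and 4.3 give
$$\mathbb P(F)\le2e^{M-R}+Ce^{\Lambda-H/2}\le e^{-R/2}.$$
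This is the claim with $c_0=1/(22C_1)$.

(b) If $H<M+1$, the bound is trivial. Otherwise, insert $\mathbb P(S>H)\le(1+\Sigma)/H\le Ce^{4M}\kappa^2/H$ into Theorem 4.2. ∎

For the corollary, the Rademacher bound (Mohri et al., 2018, Theorem 3.3) says that with probability at least $1-e^{-s}$, every $f\in\mathcal H$ has expected augmented loss at most $\mathcal L^{\rm aug}(f)+2\operatorname{Rad}_n+\sqrt{s/(2n)}$. Replacing the inherited label by the true one costs at most $\delta$. Passing from $\bar\rho$ to $q$ costs a factor $\Gamma$. ∎

### A.6 Proof of Proposition 5.1

On the circle $\mathbb R/2\pi\mathbb Z$, let $\gamma^a(\theta)\propto e^{\lambda\cos(\theta-a)}$ and $\bar\gamma=\frac12(\gamma^0+\gamma^\pi)$. Outside any fixed neighbourhood of $a$, the mass of $\gamma^a$ is $e^{-\Omega(\lambda)}$. We use two facts.

**(i)** *The law $\gamma^0$ is a $C\sqrt\lambda$-Lipschitz image of a standard Gaussian.* Let $s(\theta)$ be its distribution function on $(-\pi,\pi)$. At an image point $\theta\le0$, the monotone transport map has derivative at most $Cs\sqrt{\log(e/s)}/\gamma^0(\theta)$. Monotonicity of the density gives $s\le\pi\gamma^0(\theta)$, and $\gamma^0\ge e^{-2\lambda}/(2\pi)$. So the derivative is at most $C\sqrt\lambda$. The case $\theta\ge0$ is symmetric.

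**(ii)** *Let $m=\gamma^0$, or let $m=\bar\gamma$ and $u_0$ be $\pi$-periodic. If $\|u_0'\|_\infty\le e^{C\lambda}$ and $T=\lambda^3$, then $1/2\le u_T\le2$ for large $\lambda$.* By (i), the spectral gap is $\Omega(1/\lambda)$. This also applies in the second case, since $\bar\gamma$ and $\gamma^0$ give the same integral to $\pi$-periodic functions. Hence
$$\|u_T-1\|_\infty\le e^{C\lambda}\|u_T'\|_{L^2(m)}\le e^{C\lambda-\Omega(\lambda^2)}.$$

In each example we take $E=-\log m$ and $\nu=\rho_T$, so $E$ is an exact fit. The Gibbs law has the form $m=\frac12(m_1+m_2)$, and we take $\nu_c=u_Tm_c$. These are probability densities by symmetry. In each example $1/2\le u_T\le 2$, so (i) gives (A2) with bounded $\kappa$.

**(a)** Take $m=\bar\gamma$, $\mu_1=\gamma^{2\pi/3}$, $\mu_2=\gamma^{5\pi/3}$ and $T=\lambda^3$. Let $y=1$ exactly on $(-\pi/6,5\pi/6)$, and let $r=\pi/12$. By (ii), the assumptions hold with $M=2\lambda+1$ and $\varepsilon=e^{-\Omega(\lambda)}$.

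On the time scale $1/\lambda$ the noise vanishes as $\lambda\to\infty$. In $(\pi/2,\pi)$ the drift converges locally uniformly to $\sin\theta$. The limiting flow carries $2\pi/3$ past $5\pi/6$ in finite time. The second class is symmetric, so $\mathbb P(F)\to1$.

**(b)** Use coordinates $(z,\theta)$, where $z$ lies on a circle of length $2\pi\sqrt\lambda$. Let the label be the sign of $\cos\theta$, and take $r=1$, $T=\lambda$ and $m=\text{uniform}\otimes\bar\gamma$. The uniform factor is also a $C\sqrt\lambda$-Lipschitz image of a Gaussian. Put $\mu_c=u_0m_c$, where
$$u_0=1+\tfrac12\cos(z/\sqrt\lambda)\cos\theta,\qquad\text{so that}\qquad u_T=1+\tfrac1{2e}\cos(z/\sqrt\lambda)\,(P_T\cos)(\theta).$$
Then $M\le1$, $\varepsilon=e^{-\Omega(\lambda)}$ and $\Lambda=O(\log\lambda)$. Theorem 4.4(a) applies to every exact fit.

Both $z$-marginals are uniform, so an optimal plan has mean displacement at most $\pi$. The function $\psi=\operatorname{sign}(\cos\theta)\cos(z/\sqrt\lambda)$ has $\int\psi\,d\mu\to1/4$ and $\int\psi\,d\nu\le1/(4e)$. It also satisfies
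$$\psi(x)-\psi(x')\le2\cdot\mathbf 1_{\{y(x)\ne y(x')\}}+\operatorname{dist}(x,x')/\sqrt\lambda .$$
So the plan changes the label with probability at least $(1-e^{-1})/8-o(1)>0.07$.

**(c)** Take $\mu=\nu=m=\bar\gamma$, with the label, $r$ and $T$ as in (b). Theorem 4.4(a) applies with $M=0$.

Put $\omega=\pi/T$ and $J=2\pi\omega/\int\bar\gamma^{-1}d\theta$. The diffusion $Z$ with drift $(\log\bar\gamma)'-J/\bar\gamma$ has stationary law $\bar\gamma$, and we start it there. The drift of $X_t=Z_t+\omega t$ integrates to zero around the circle at each time. It is therefore the negative gradient of a time-dependent energy. Moreover, $X_T=Z_T+\pi$ has law $\bar\gamma$.

By Girsanov's theorem, the relative entropy of $Z$ with respect to the static bridge is $\frac T4J^2\int\bar\gamma^{-1}d\theta$, which tends to zero. Thus $Z$ keeps its label with probability tending to one, and $X_T$ then has the opposite label.

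**(d)** On a product of two circles, take $m=\gamma^0\otimes\bar\gamma$ and $\mu=\gamma^{\pi/2}\otimes\bar\gamma$, with parameter $\lambda^2$ in place of $\lambda$ in the second factor. Label by the second coordinate as in (b), and let $T=\lambda^3$. By (ii), we may take $M=2\lambda+1$ and $\varepsilon=e^{-\Omega(\lambda^2)}$, so Theorem 4.4(a) applies.

On the time scale $1/\lambda$, the first coordinate converges to the solution of $\dot\theta=-\sin\theta$ started at $\pi/2$. Let $t$ correspond to the arrival of this solution at $\pi/4$, and let $A$ be the set where the first coordinate lies in $(\pi/8,3\pi/8)$. Then $\rho_t(A)\to1$, while $\mu(A)+\nu(A)\le e^{-\Omega(\lambda)}$. ∎
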